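# Strong Solutions of Critical Stochastic Equations using Partial Jacobians: A General Criterion and Exact Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic differential equations with scale-invariant singularities are known to have strong solutions when the singularity is sufficiently small. The existing theorems do not locate the threshold, even for their two standard examples with discontinuous diffusion. We locate it using the *partial Jacobians* that were introduced to study deep networks with LayerNorm. For the Gilbarg–Serrin matrix $(I+c\,xx^\top/|x|^2)^{1/2}$ in dimension $d\ge2$, we show that a strong solution exists if and only if $c\le d-2$, from any starting point. For general transient scale-invariant equations with an additive noise component, the squared partial Jacobian grows with a deterministic exponent $\zeta$. The equation is strongly well posed from the singularity if $\zeta<1$ and has no strong solution if $\zeta>1$. We compute $\zeta$ for Krylov's example and obtain its phase diagram throughout the transient range, including the critical line. In particular, the perturbed Tanaka equation is pathwise unique in every dimension.

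## 1 Introduction

A solution of a stochastic differential equation is *strong* if it is adapted to the driving noise. Whether a strong solution exists is most delicate when the singularities of the coefficients look the same at every scale. We consider
$$dX_t=\sigma(X_t)\,dW_t+b(X_t)\,dt\qquad\text{in }\mathbb R^d,\quad d\ge2. \tag{1}$$
The $d\times n$ matrix $\sigma$ and the vector $b$ are smooth away from the origin, $\sigma\sigma^\top$ is positive definite, and
$$\sigma(rx)=\sigma(x),\qquad b(rx)=b(x)/r\qquad(r>0).$$
We write $\hat x=x/|x|$ and set $\hat 0=e_1$, $\sigma(0)=\sigma(e_1)$, $b(0)=0$. The drift integral is required to converge absolutely. By the occupation formula, solutions spend zero time at the origin. We call (1) *strongly well posed* if it has a strong solution and pathwise uniqueness holds among all solutions.

Two examples have guided the theory of such equations. The first is the Gilbarg–Serrin equation
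$$dX_t=\big(I+c\,\hat X_t\hat X_t^\top\big)^{1/2}dW_t,\qquad c>-1. \tag{2}$$
It is the model case of Boutiah and Kinzebulatov [3], whose theorem gives a strong solution for $d\ge3$ and $|c|$ sufficiently small. The second is Krylov's example [12], whose scale-invariant part is
$$dX_t=\alpha\,dB_t+\beta\,dG_t\,\hat X_t-\gamma\frac{X_t}{|X_t|^2}\,dt. \tag{3}$$
Here $B$ is a vector and $G$ a $d\times d$ matrix of independent Brownian motions. Krylov takes $d=3$ and obtains a strong solution for $\alpha=1$ and $\beta,\gamma$ sufficiently small. Both results leave open the true range of strong solvability.

Our approach comes from neural networks. For $\gamma=0$, the unit-step Euler scheme of (3) is a residual network with normalized preactivations and identity activation. Its weight and bias scales are $\sigma_w=\beta$ and $\sigma_b=\alpha$. Doshi, He and Gromov [5] analyzed such networks by differentiating one layer with respect to an *intermediate* layer. At infinite width they found that the variance of the preactivations grows linearly with depth, while the squared norm of this partial Jacobian grows as a non-universal power. We show that comparing these two growth rates decides strong solvability.

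### 1.1 Results

A solution started at the origin cannot be differentiated with respect to its starting point. If it does not return to the origin, it can be differentiated with respect to any later position.

**Definition 1.1.** For $0<t_0\le t$, the partial Jacobian $J^{t_0,t}=\partial X_t/\partial X_{t_0}$ is the matrix such that $v_t=J^{t_0,t}v$ solves
$$dv_t=\partial_{v_t}\sigma(X_t)\,dW_t+\partial_{v_t}b(X_t)\,dt,\qquad v_{t_0}=v. \tag{4}$$

**Definition 1.2.** The critical exponent is the almost sure limit
$$\zeta=\lim_{t\to\infty}\frac{\log\big(1+\|J^{t_0,t}\|^2\big)}{\log t}.$$

Unlike [5], we do not average the norm, and we count growth as positive. The exponent has a simple interpretation. At time $t_0$ the solution is known up to an error $\sqrt{t_0}$. The partial Jacobian turns this into an error of about $t_0^{(1-\zeta)/2}$ at time $1$, which vanishes as $t_0\to0$ when $\zeta<1$.

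We say that (1) *has a bias* if the first $d$ columns of $\sigma$ equal $\alpha I$ for a constant $\alpha>0$. We call it *transient* if the mean radial drift $m$ of Definition 2.1 is positive.

**Theorem 1.3 (General criterion).** *Let (1) be transient and have a bias, and let $X_0=0$. Then a weak solution exists and is unique in law. The exponent $\zeta$ exists and is deterministic.*

1. *If $\zeta<1$, the equation is strongly well posed.*
2. *If $\zeta>1$, it has no strong solution.*
3. *If $\zeta=1$ and the corrector equation (7) has a $C^2$ solution, it is strongly well posed.*

**Theorem 1.4 (Gilbarg–Serrin equation).** *Let $d\ge2$ and fix any starting point. If $-1<c\le d-2$, then (2) is strongly well posed. If $c>d-2$, it has a weak solution, unique in law, but no strong solution.*

In (3), a linear change of time lets us assume $\alpha^2+\beta^2=1$. The transient range is then $\gamma<(d-2)/2$.

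**Theorem 1.5 (Krylov's example).** *Let $\alpha,\beta>0$, $\alpha^2+\beta^2=1$, $\gamma<(d-2)/2$ and $X_0=0$. Put*
$$\mathcal I=\int_{-1}^1\frac{4\gamma z^2-(d-2)(\alpha^2+\beta^2z^2)}{\big(1+\beta^2(1-z^2)\big)^{1+2\gamma/\beta^2}}\,(1-z^2)^{\frac{d-3}2}\,dz. \tag{5}$$
*Then (3) is strongly well posed if $\mathcal I\le0$ and has no strong solution if $\mathcal I>0$. It is also strongly well posed in the borderline case $d=2$, $\gamma=0$.*

**Remark 1.6.** In the plane, Theorem 1.4 excludes strong solutions for every $c>0$. The coefficient is then symmetric, positive definite, smooth off one point, and as uniformly close to the identity as we like.

### 1.2 Related Work

Krylov [11] proved strong well-posedness for $D\sigma,b\in L^d$, $d\ge3$, and Röckner and Zhao [17] treated critical time-dependent drifts. Singularities of order $1/|x|$ lie outside these classes. They are covered by Krylov [12], Kinzebulatov and Madou [10], Boutiah and Kinzebulatov [3], and Luo and Zhao [14]. These theorems allow much rougher coefficients than ours. They require a small Morrey norm or form-bound, and their uniqueness statements are restricted to solutions obeying an occupation estimate. Our theorems need neither condition.

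The classical counterexamples with a point singularity go back to Zvonkin and Krylov [19]; see also [3, 8, 11]. They use an orthogonal map that sends a solution to a second solution with the same noise. Equation (3) with $\alpha=0$ is of this kind. There is no such symmetry in (2), or in (3) with $\alpha>0$. Weak well-posedness of (2) is due to Georgiou, Mijatović and Wade [8]. For $d=1$ and $\gamma=0$, (3) is the perturbed Tanaka equation, whose pathwise uniqueness is Prokaj's theorem [15].

The closest work in method is that of Luo and Zhao [14]. They construct a divergence-free drift in $L^\infty_tL^d_x$ for which the equation with additive noise has no strong solution. They pass to logarithmic time and characterize strong solvability by whether the sample measures of a stationary diffusion are Dirac masses. Lemma 2.4 is a two-point form of that reduction.

The relation between Lyapunov exponents and two-point motions of smooth flows is due to Le Jan [13], Baxendale and Stroock [2], and Baxendale [1]; see also [6]. From [1, 2] we borrow the use of a corrected logarithmic distance as a Lyapunov function. Expressing the exponent as an average is Khasminskii's method [9]. The invariant-subspace argument in Appendix B follows an idea of Furstenberg and Kifer [7].

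## 2 Evolution Equations

The natural measure of depth for (1) is the clock $d\tau=dt/|X_t|^2$. In this clock, by homogeneity, the pair of directions $(\hat X,\hat v)$ from (1) and (4) solves an equation with smooth coefficients on $S^{d-1}\times S^{d-1}$. Denote its generator by $\mathcal A$. Itô's formula gives
$$d\log|X|=p(\hat X)\,d\tau+d(\text{martingale}),\qquad d\log|v|=q(\hat X,\hat v)\,d\tau+d(\text{martingale}). \tag{6}$$
The martingales have bounded diffusion coefficients. For unit vectors $x,v$, with Frobenius norms,
$$p=x\cdot b+\tfrac12|\sigma|^2-|\sigma^\top x|^2,\qquad q=v\cdot\partial_vb+\tfrac12|\partial_v\sigma|^2-|(\partial_v\sigma)^\top v|^2.$$
Equations (6) replace the recurrence relations of [5] for the kernel and the Jacobian norm. The process $\hat X$ alone is an elliptic diffusion on the sphere. It has a unique invariant law $\nu$, with positive density.

**Definition 2.1.** Set $m=\int p\,d\nu$ and $\ell=\max_\mu\int q\,d\mu$, where $\mu$ ranges over the invariant laws of $(\hat X,\hat v)$.

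**Lemma 2.2.** *Let $m>0$. From every starting point, (1) has a weak solution that is unique in law. It is nonzero at all positive times, and $\log t/\tau\to2m$, where $\tau$ is counted from any positive time. If $X_0=0$, then $\mathbb E|X_1|^{-2}=1/(2m)$.*

**Theorem 2.3.** *Let (1) be transient and have a bias. Then $\zeta=\max(\ell,0)/m$. For each $\varepsilon>0$ there is a smooth $g$ with $q+\mathcal Ag\le\ell+\varepsilon$. If $\ell>0$, it can be chosen so that also $q+\mathcal Ag\ge\ell-\varepsilon$.*

The proofs are in Appendix B. No nondegeneracy of $\mathcal A$ in the variable $\hat v$ is assumed. The exact corrector equation
$$q+\mathcal Ag=\ell \tag{7}$$
is needed only at $\zeta=1$.

### 2.1 Diagnostic of Strong Solvability

We use the following known facts. Weak existence and pathwise uniqueness imply strong existence [18]. Uniqueness in law implies uniqueness of the joint law of $(X,W)$, and together with strong existence it implies pathwise uniqueness [4]. So a weakly well-posed equation is either strongly well posed or has no strong solution.

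A process is *self-similar* if its law is invariant under $X\mapsto(r^{-1}X_{r^2t})_{t\ge0}$ for all $r>0$. For two solutions we write $D=Y-X$.

**Lemma 2.4.** *Suppose that (1), started at the origin, has a weak solution that is unique in law.*

*(a) Suppose that this solution never returns to the origin and that there is no strong solution. Then there are solutions $X,Y$ from the origin with the same noise, such that $(X,Y)$ is self-similar and $D_t\ne0$ for all $t>0$.*

*(b) Suppose that there is a strong solution. Then there are solutions $X,Y$ from the origin, driven by the same noise on $[1,\infty)$, such that $\mathbb P(D_1\ne0)>0$ and $D_t/\sqrt t\to0$ in probability.*

The proof is in Appendix A. Each of our theorems is proved by ruling out one of these pairs. For Theorem 1.3 this is done in Appendix C.

### 2.2 Scaling at the Edge of Transience

When $|X|$ is a multiple of a two-dimensional Bessel process, the clock $\tau$ has no law of large numbers. Put $\lambda_t=\frac12\log t$. Let $T$ be the hitting time of $1$ by standard Brownian motion. It has the law of the inverse square of a standard Gaussian. For a two-dimensional Bessel process $R$,
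$$\lambda_t^{-2}\int_1^tR_u^{-2}\,du\ \longrightarrow\ T\quad\text{in law}. \tag{8}$$
This is the limit behind Spitzer's law [16, Ch. X, §4]. We combine it with a lower bound, also proved in Appendix A.

**Lemma 2.5.** *Let $N$ be a continuous local martingale on $[1,\infty)$ with $N_t/\lambda_t\to k>0$ in probability. Then, for all $y>0$,*
$$\liminf_{t\to\infty}\mathbb P\big(\langle N\rangle_t>y\lambda_t^2\big)\ge\mathbb P(k^2T>y).$$

## 3 Normalized Noise with a Bias

For (3), rotation invariance reduces (7) to an equation in the single variable $z=\hat x\cdot\hat v$. Put
$$a(z)=1+\beta^2(1-z^2),\qquad w(z)=(1-z^2)^{(d-3)/2}a(z)^{-2\gamma/\beta^2}.$$
Let $\pi$ be the probability measure on $[-1,1]$ with density proportional to $w/a$.

**Theorem 3.1.** *Let $\alpha,\beta>0$ and $\alpha^2+\beta^2=1$. For (3), equation (7) has a smooth solution, and*
$$m=\frac{d-2}2-\gamma,\qquad \ell-m=\frac12\int\big[4\gamma z^2-(d-2)(\alpha^2+\beta^2z^2)\big]\,d\pi.$$

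Appendix D proves this and deduces Theorem 1.5.

**Remark 3.2.** If $\gamma\le(d-2)/4$, the integrand is nonpositive, because $\alpha^2+\beta^2z^2\ge z^2$. Thus *any* nonzero bias makes (3) strongly well posed. The case $\gamma=0$ extends Prokaj's theorem to all dimensions.

**Remark 3.3.** For $d\ge3$ the constant $(d-2)/4$ is sharp. If $\gamma>0$, then $a^{-1-2\gamma/\beta^2}$ increases with $z^2$, so $\int z^2d\pi\ge1/d$. It follows that there is no strong solution when
$$\frac{d-2}4\big(1+(d-1)\alpha^2\big)<\gamma<\frac{d-2}2.$$
An example is $d=3$, $\alpha^2=1/4$, $\gamma=2/5$.

**Remark 3.4.** For $\gamma=0$ and $d\ge3$ we get $\zeta=\beta^2(1-\int z^2d\pi)$. As $d\to\infty$ this tends to $\beta^2=\sigma_w^2/(\sigma_w^2+\sigma_b^2)$, the growth exponent given by the infinite-width recurrence of [5].

## 4 The Gilbarg–Serrin Matrix

Equation (2) has no bias, and its solutions may return to the origin. Put $s=\sqrt{1+c}$, so that $\sigma(x)=I+(s-1)\hat x\hat x^\top$. By [8, Theorem 1.1 and Lemma 3.2], (2) has a weak solution, unique in law, from every point, and $|X|/s$ is a Bessel process of dimension
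$$\delta=\frac{d+c}{1+c}.$$
Thus $c\le d-2$ exactly when the origin is not visited at positive times.

Here $q\equiv0$, so $\log|J^{t_0,t}v|$ is a local martingale for every $c$. The same holds for finite differences.

**Lemma 4.1.** *Let $X,Y$ solve (2) on $[1,\infty)$ with the same noise, and let $\rho=\hat X\cdot\hat Y$. On $\{D_1\ne0\}$, the difference $D$ never vanishes, and $Z=\log|D|$ is a local martingale with*
$$d\langle Z\rangle=(s-1)^2\,\frac{1-\rho^2}{|D|^2}\,dt.$$

For $c\le d-2$, this martingale is too slow to follow the growth of $\log|X|$, which gives uniqueness. For $c>d-2$, the returns to the origin speed it up and drive the two solutions apart.

**Proposition 4.2.** *Let $c>d-2$ and $0<\kappa<2-\delta$. Let $X,Y$ be solutions of (2) from the origin, driven by the same noise on $[1,\infty)$, with $\mathbb P(D_1\neq0)>0$. Then*
$$\liminf_{t\to\infty}t^{-\kappa/2}\,\mathbb E|D_t|^\kappa>0.$$

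Both statements, and Theorem 1.4, are proved in Appendix E.

**Remark 4.3.** In [3] the matrix is divided by $s$, which only changes time, and $\sigma(0)=0$. With that convention a solution may stop at the origin. Theorem 1.4 then describes the solutions that spend zero time there.

## 5 Conclusions

The growth exponent of the partial Jacobian measures how much of the uncertainty present at a scale-invariant singularity survives to later times. Comparing it with diffusive growth gave (i) a criterion for strong solvability without any smallness condition, (ii) the exact threshold $c=d-2$ for the Gilbarg–Serrin equation, and (iii) the explicit critical line $\mathcal I=0$ for Krylov's example. In both examples, strong solvability is lost while the equation is still weakly well posed.

## 6 Limitations and Future Works

Theorem 1.3 leaves the case $\zeta=1$ undecided when (7) has no $C^2$ solution. Theorem 1.5 does not cover $\gamma\ge(d-2)/2$, apart from $d=2$, $\gamma=0$. All our results use exact scale invariance and a single singular point. They do not identify the best constants for the full Morrey or form-bounded classes.

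## References

[1] P. H. Baxendale. Statistical equilibrium and two-point motion for a stochastic flow of diffeomorphisms. In *Spatial Stochastic Processes*, Birkhäuser, 1991.

[2] P. H. Baxendale and D. W. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields* 80, 1988.

[3] S. E. Boutiah and D. Kinzebulatov. Strong solutions of SDEs with critical discontinuities in diffusion coefficients. arXiv:2608.28528.

[4] A. S. Cherny. On the uniqueness in law and the pathwise uniqueness for stochastic differential equations. *Theory Probab. Appl.* 46, 2002.

[5] D. Doshi, T. He and A. Gromov. Critical initialization of wide and deep neural networks using partial Jacobians: general theory and applications. *NeurIPS*, 2023. arXiv:2111.12143.

[6] F. Flandoli, B. Gess and M. Scheutzow. Synchronization by noise. arXiv:1411.1340.

[7] H. Furstenberg and Y. Kifer. Random matrix products and measures on projective spaces. *Israel J. Math.* 46, 1983.

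[8] N. Georgiou, A. Mijatović and A. R. Wade. Invariance principle for non-homogeneous random walks. arXiv:1801.07882.

[9] R. Z. Khasminskii. Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. *Theory Probab. Appl.* 12, 1967.

[10] D. Kinzebulatov and K. R. Madou. Strong solutions of SDEs with singular (form-bounded) drift via Röckner–Zhao approach. Preprint, 2023.

[11] N. V. Krylov. On strong solutions of Itô's equations with $\sigma\in W^1_d$ and $b\in L_d$. arXiv:2007.06040.

[12] N. V. Krylov. On strong solutions of Itô's equations with $D\sigma$ and $b$ in Morrey classes containing $L_d$. *Ann. Probab.* 51, 2023.

[13] Y. Le Jan. Équilibre statistique pour les produits de difféomorphismes aléatoires indépendants. *Ann. Inst. H. Poincaré Probab. Statist.* 23, 1987.

[14] D. Luo and G. Zhao. Strong solvability and its failure for critical SDEs. arXiv:2610.41128.

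[15] V. Prokaj. The solution of the perturbed Tanaka-equation is pathwise unique. arXiv:1104.0740.

[16] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[17] M. Röckner and G. Zhao. SDEs with critical time dependent drifts: strong solutions. Preprint, 2021.

[18] T. Yamada and S. Watanabe. On the uniqueness of solutions of stochastic differential equations. *J. Math. Kyoto Univ.* 11, 1971.

[19] A. K. Zvonkin and N. V. Krylov. On strong solutions of stochastic differential equations. *Selecta Math. Soviet.* 1, 1981.

## A Couplings and Clocks

Throughout the appendices, $C$ denotes a finite constant that may change from line to line. Filtrations are right-continuous and complete. A solution that is a measurable function of the whole path of $W$ is strong, because future increments of $W$ are independent of the past of $(X,W)$.

**Proof of Lemma 2.4.** Brownian scaling preserves (1). By joint uniqueness in law, $(X,W)$ is self-similar.

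(a) Take $X,Y$ conditionally independent given $W$, each with the conditional law of the solution. This is the Yamada–Watanabe coupling, and both processes solve (1) in a common filtration. Its law is determined by that of $(X,W)$, so it is self-similar. If $X=Y$ almost surely, then $X$ would be a function of $W$. Hence $\mathbb P(X\ne Y)>0$.

Both paths avoid the origin at positive times, and the coefficients are locally Lipschitz away from it. So on $(0,\infty)$ the difference $D$ vanishes either everywhere or nowhere. The event $\{X\ne Y\}$ therefore belongs to $\mathcal F_{0+}$. It is also scale invariant. Conditioning on it preserves the Brownian motion, the equations and the self-similarity.

(b) Write $X=\Psi(W)$. Obtain $W'$ from $W$ by resampling its increments on $[0,1]$, and put $Y=\Psi(W')$. Then $X_1$ and $Y_1$ are independent with the same law. They are not constant, since otherwise self-similarity would make $X$ deterministic. Hence $\mathbb P(D_1\ne0)>0$.

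By scaling, $D_t/\sqrt t$ has the law of $\Psi_1(W^\varepsilon)-\Psi_1(W)$, where $\varepsilon=1/t$ and $W^\varepsilon$ is resampled on $[0,\varepsilon]$. Let $\mathcal G_\varepsilon$ be generated by the increments of $W$ after time $\varepsilon$. As $\varepsilon\downarrow0$, these $\sigma$-fields increase to $\sigma(W)$. For bounded measurable $f$, martingale convergence gives
$$\mathbb E\big|f(\Psi_1(W^\varepsilon))-f(\Psi_1(W))\big|\le2\,\mathbb E\big|f(X_1)-\mathbb E[f(X_1)\mid\mathcal G_\varepsilon]\big|\to0.$$
Taking truncated coordinates for $f$ proves the claim. ∎

**Proof of Lemma 2.5.** Write $N_t-N_1$ as a Brownian motion evaluated at time $\langle N\rangle_t$. Fix $0<k'<k$. With probability tending to one, this Brownian motion has reached $k'\lambda_t$ by time $\langle N\rangle_t$. Its hitting time of that level has the law of $k'^2\lambda_t^2T$. Let $k'\uparrow k$. ∎

## B Technical Details for Partial Jacobians

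### B.1 The radial part

**Proof of Lemma 2.2.** By ellipticity on the sphere, there is a smooth $h(\hat x)$ with $p+\mathcal Ah=m$.

Start first from $x\ne0$. In the clock $\tau$, the process $\log|X|+h(\hat X)-m\tau$ is a martingale with bounded diffusion coefficient. Hence $\log|X|/\tau\to m$. Since $t=\int|X|^2d\tau$, we get $\log t/\tau\to2m$. So the unique local strong solution is global and never reaches the origin.

Let $T_j$ be the hitting time of radius $e^j$. By optional stopping, the $\tau$-time between $T_j$ and $T_{j+1}$ has mean at most $C$. By scaling, the directions $\hat X_{T_j}$ form a homogeneous Markov chain. For a Borel set $A$, the function $x\mapsto\mathbb P_x(\hat X_{T_1}\in A)$ is nonnegative and harmonic for (1) in $\{0<|x|<e\}$. By Harnack's inequality, its values on the unit sphere are comparable, uniformly in $A$. The chain thus satisfies Doeblin's condition. It converges to a unique invariant law $\varpi$, uniformly in its initial law.

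*Uniqueness.* A solution from the origin has strictly increasing quadratic variation, so it leaves the origin at once. Hence $T_j\downarrow0$ as $j\to-\infty$, and the solution is nonzero at positive times. Uniform convergence of the chain forces every $\hat X_{T_j}$ to have law $\varpi$. This determines the law of $X_{T_j+\cdot}$, and hence that of $X$.

*Existence.* Take the stationary chain indexed by $j\in\mathbb Z$, together with the pieces of path between consecutive radii. On the $j$-th piece, the expected duration is at most $Ce^{2j}$ and $\mathbb E\int dt/|X|\le Ce^j$. Both bounds are summable over $j<0$. The pieces therefore join into a continuous path from the origin with an absolutely convergent drift integral. The martingale parts of $X_{T_j+\cdot}$ have uniformly bounded diffusion coefficients. Letting $j\to-\infty$ shows that $X-\int b(X)dt$ is a martingale with bracket $\int\sigma\sigma^\top(X)dt$. Martingale representation gives a weak solution.

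*The moment.* By self-similarity, $u\mapsto e^u|X_{e^u}|^{-2}$ is stationary. Its average over $[0,\log t]$ equals $(\log t)^{-1}\int_1^t|X_r|^{-2}dr$, which tends to $1/(2m)$. The ergodic theorem for nonnegative stationary processes gives $\mathbb E|X_1|^{-2}=1/(2m)$. ∎

### B.2 The role of the bias

**Lemma B.1.** *Let (1) be transient and have a bias. Let $(X,v)$ solve (1) and (4) from $(x,v_0)$, and suppose that the segment $[x,x+y]$ avoids the origin. Then any given neighbourhood of $(x+y,v_0)$ contains $(X_t,v_t)$ with positive probability for all small $t>0$.*

*The same holds for the pair $(X,D)$ started from $(x,v_0)$, provided $[x+v_0,x+v_0+y]$ also avoids the origin.*

**Proof.** On $[0,t]$, add the drift $y/(\alpha t)$ to the first $d$ coordinates of $W$. By Girsanov's theorem the new law is equivalent to the old one. These coordinates do not enter the equation for $v$ or for $D$. Under the new law, $(X_u-yu/t,\,v_u)$ has drift and diffusion coefficients bounded uniformly in $t$, as long as it stays in a small neighbourhood of $(x,v_0)$. The probability that it leaves this neighbourhood by time $t$ tends to zero with $t$. The same argument applies to $D$. ∎

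### B.3 The exponent

Let $\ell_-$ be the minimum of $\int q\,d\mu$ over invariant laws. These laws form a compact convex set, so $\ell_-$ and $\ell$ are attained at ergodic laws.

**Lemma B.2.** *Let (1) be transient and have a bias. If $\ell>0$, then $\ell_-=\ell$.*

**Proof.** For $x\ne0$, let $E(x)$ be the set of initial vectors for which $\limsup\tau^{-1}\log|v|\le\ell_-$ almost surely. This is a linear subspace depending only on $\hat x$. By (6) and the ergodic theorem, it is nonzero for some $x$.

Let $\mathcal E=\{(x,v):v\in E(x)\}$, a Borel set. By the Markov property, a process started in $\mathcal E$ lies in $\mathcal E$ almost surely at each fixed time. The closure $\overline{\mathcal E}$ in $(\mathbb R^d\setminus0)\times\mathbb R^d$ has the same property, by continuity in the initial condition. Lemma B.1 then shows that
$$\overline{\mathcal E}=(\mathbb R^d\setminus0)\times H_0$$
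for some set $H_0$. Let $H\neq0$ be the span of $H_0$, and let $v_1,\dots,v_k\in H_0$ be a basis of $H$.

*Step 1: $E(x)=H$ on a set of positive Lebesgue measure.* Choose $\varepsilon>0$ so that any vectors within $2\varepsilon$ of $v_1,\dots,v_k$ are linearly independent. Fix $y\ne0$. Choose $t>0$ so small that
$$\mathbb P_{x,v}(|v_t-v|\ge\varepsilon)<\frac1{2k}\qquad\text{whenever }|x-y|\le\frac{|y|}2,\quad|v|\le\max_i|v_i|+\varepsilon.$$
The diffusion $X$ is elliptic with smooth coefficients on $\mathbb R^d\setminus0$ and never leaves that set. It has a jointly continuous transition density. By Scheffé's lemma, the law of $X_t$ is continuous in the starting point in total variation.

Choose $(y_i,v_i')\in\mathcal E$ with $|v_i'-v_i|<\varepsilon$ and $|y_i-y|\le|y|/2$, such that the laws of $X_t$ from $y_i$ and from $y$ differ by less than $1/(2k)$ on every set. Put
$$A_i=\{x:E(x)\text{ contains a vector within }2\varepsilon\text{ of }v_i\}.$$
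This set is analytic, hence universally measurable. Invariance of $\mathcal E$ gives $\mathbb P_{y_i}(X_t\in A_i)>1-1/(2k)$, so $\mathbb P_y(X_t\in A_i)>1-1/k$. Thus $\bigcap_iA_i$ has positive Lebesgue measure. On this intersection $\dim E(x)\ge k$, while $E(x)\subset H_0\subset H$. Hence $E(x)=H_0=H$ there.

*Step 2: the equation is trivial modulo $H$.* Let $\Pi$ be the orthogonal projection onto $H^\perp$. Invariance of $\overline{\mathcal E}$ gives $\Pi v_t\equiv0$ whenever $v_0\in H$. By (4),
$$\Pi\,\partial_v\sigma(x)=0,\qquad\Pi\,\partial_vb(x)=0\qquad(v\in H,\ x\ne0).$$
Fix a nonzero $v\in H$. For $x\notin\mathbb Rv$, homogeneity gives, as $r\to\infty$,
$$\Pi\sigma(x)=\Pi\sigma(x+rv)\to\Pi\sigma(v),\qquad\Pi b(x)=\Pi b(x+rv)\to0.$$
So $\Pi\sigma$ is constant and $\Pi b=0$. Consequently $\Pi v_t$ is constant for *every* initial vector.

*Step 3.* Start $(\hat X,\hat v)$ from an ergodic law $\mu$ with $\int q\,d\mu=\ell>0$. Then $\tau^{-1}\log|v|\to\ell$, so $\Pi\hat v\to0$. By stationarity, $\hat v\in H$ almost surely under $\mu$. The first marginal of $\mu$ is $\nu$, which has positive density. By Step 1, the event $\hat v\in E(\hat x)$ has positive $\mu$-probability. Hence $\ell\le\ell_-$. ∎

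**Proof of Theorem 2.3.** Let $P_\tau$ be the semigroup of $(\hat X,\hat v)$. It preserves smooth functions. For $K>0$ put
$$g=\int_0^K(1-\tau/K)P_\tau q\,d\tau,\qquad\text{so that}\qquad q+\mathcal Ag=\frac1K\int_0^KP_\tau q\,d\tau.$$
As $K\to\infty$, every limit point of the time-averaged laws is invariant, even when the starting point varies with $K$. So for large $K$ the right side lies in $[\ell_--\varepsilon,\ell+\varepsilon]$ everywhere. Lemma B.2 gives the stated bounds.

In the clock $\tau$, the process $\log|v|+g$ has drift $q+\mathcal Ag$ and bounded diffusion coefficient. Thus $\limsup\tau^{-1}\log|v|\le\ell$ for every nonzero initial vector, with convergence to $\ell$ if $\ell>0$. Apply this to the columns of $J^{t_0,t}$ and use $\log t/\tau\to2m$. ∎

## C Proof of Theorem 1.3

By Lemma 2.2 and Theorem 2.3, only the three numbered assertions remain. Take $h$ from Appendix B.1. For $g\in C^2$, define
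$$V(x,v)=\log|x|+h(\hat x)-\log|v|-g(\hat x,\hat v).$$
This function is invariant under joint scaling of $(x,v)$, and $r=|v|/|x|$ is comparable to $e^{-V}$. Under the linearized dynamics (4), its drift is $(m-q-\mathcal Ag)/|x|^2$.

Let $\mathcal L$ be the generator of the true pair $(X,D)$, and let $\Gamma$ be the rate of quadratic variation of $V_t=V(X_t,D_t)$. We claim that, for $r\le1/2$,
$$\big||x|^2\mathcal LV-(m-q-\mathcal Ag)\big|\le Ce^{-V},\qquad\alpha^2\le|x|^2\,\Gamma\le C. \tag{9}$$
Indeed, $|\nabla_x^i\nabla_v^jV|\le C|x|^{-i}|v|^{-j}$ for $1\le i+j\le2$. Taylor's formula gives $\partial_v\sigma=O(r)$ and
$$\sigma(x+v)-\sigma(x)=\partial_v\sigma+O(r^2),\qquad b(x+v)-b(x)=\partial_vb+O(r^2/|x|).$$
So each term of $\mathcal LV$ differs from its linearization by $O(r/|x|^2)$, and $\Gamma\le C/|x|^2$. The bias alone contributes $\alpha^2|\nabla_xV|^2$ to $\Gamma$. Since $x\cdot\nabla_xV=1$, this is at least $\alpha^2/|x|^2$. This proves (9).

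Take $M$ so large that $V\ge M$ implies $r\le1/2$. Define $F\in C^2$ by $F=0$ on $(-\infty,M]$ and
$$F'(u)=\big(1-e^{-(u-M)/2}\big)^2\qquad(u>M).$$
Both $F'$ and $F''$ are bounded. They tend to $1$ and $0$ at infinity, and
$$F''(u)\ge e^{M-u}F'(u)>0\qquad(u>M). \tag{10}$$
The drift and the quadratic variation rate of $F(V_t)$ are bounded by $C/|X_t|^2$. By Lemma 2.2 and scaling, this bound has mean $C/(2mt)$. Therefore
$$F(V_t)-F(V_1)-\int_1^t\Big(F'(V)\,\mathcal LV+\tfrac12F''(V)\,\Gamma\Big)du \tag{11}$$
is a true martingale, and $F(V_t)-F(V_1)$ is integrable.

**Assertions 1 and 3.** In both cases we can choose $g$ with $q+\mathcal Ag\le m$. Increase $M$ so that the constant in (9) satisfies $Ce^{-M}\le\alpha^2/4$. By (9) and (10), the integrand in (11) is then at least $\alpha^2F''(V)/(4|X|^2)$.

Suppose that there is no strong solution, and take the pair from Lemma 2.4(a). By self-similarity, $F(V_2)$ and $F(V_1)$ have the same law. Their difference is integrable, so it has mean zero, as one sees by truncating both and using dominated convergence. Hence
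$$\mathbb E\int_1^2\frac{F''(V_u)}{|X_u|^2}\,du=0.$$
By continuity, $V\le M$ on $[1,2]$ almost surely.

On the other hand, given $(X_1,D_1)=(x,v)$, we can choose a long vector $y$ such that $V(x+y,v)>M$ and both segments in Lemma B.1 avoid the origin. That lemma shows that $V$ exceeds $M$ on $[1,2]$ with positive probability. This is a contradiction.

**Assertion 2.** Now $\ell>m>0$. By Theorem 2.3, there are $g$ and $\eta>0$ with $m-q-\mathcal Ag\le-2\eta$. For large $M$, (9) bounds the integrand in (11) from above by
$$\psi(V)/|X|^2,\qquad\psi=-\eta F'+CF''.$$
The function $\psi$ is bounded and tends to $-\eta$ at $+\infty$.

Suppose that there is a strong solution, and take the pair from Lemma 2.4(b). Choose $K$ such that $\Lambda=\{D_1\ne0,\ V_1\le K\}$ has positive probability. On $\Lambda$, the difference stays nonzero because the coefficients are locally Lipschitz. Also $V_t\to\infty$ in probability on $\Lambda$, because $X_t/\sqrt t$ has the law of $X_1\neq0$. Since $F\ge0$, (11) gives
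$$-F(K)\le\int_1^t\mathbb E\Big[\mathbf 1_\Lambda\,\psi(V_u)\,\frac u{|X_u|^2}\Big]\frac{du}u.$$
The variables $u/|X_u|^2$ are positive, integrable and identically distributed. They are therefore uniformly integrable, and $\mathbb E[\mathbf 1_\Lambda u/|X_u|^2]$ is bounded away from zero. So the expectation under the integral is eventually below a negative constant. The right side tends to $-\infty$, which is a contradiction. ∎

## D Results for Krylov's Example

**Proof of Theorem 3.1.** Here $\sigma\sigma^\top=I$, so $p=m=(d-2)/2-\gamma$. Put $v_\perp=v-(v\cdot\hat X)\hat X$. Equation (4) reads
$$dv=\frac\beta{|X|}\,dG\,v_\perp-\frac\gamma{|X|^2}\big(v-2(v\cdot\hat X)\hat X\big)\,dt.$$
The noise $dG\,v_\perp$ is isotropic. It is orthogonal to the noise driving $X$, because $v_\perp\cdot\hat X=0$. Thus
$$q=\gamma(2z^2-1)+\tfrac{d-2}2\beta^2(1-z^2).$$

In the clock $\tau$, $\hat X$ is a spherical Brownian motion. The direction $\hat v$ moves by an orthogonal spherical Brownian noise of speed $\beta^2(1-z^2)$, with additional drift $2\gamma z(\hat X-z\hat v)$. On functions of $z$, therefore,
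$$\mathcal Ag=\frac a2\big[(1-z^2)g''-(d-1)zg'\big]+2\gamma z(1-z^2)g'=\frac a{2w}\big((1-z^2)wg'\big)'.$$
Let $\bar q=\int q\,d\pi$, and define $g$ by
$$g'(z)=\frac2{(1-z^2)w(z)}\int_{-1}^z\big(\bar q-q(y)\big)\frac{w(y)}{a(y)}\,dy.$$
The substitution $y=-1+u(1+z)$ cancels the powers of $1+z$ and shows that $g'$ is smooth at $-1$. The integral over $[-1,1]$ vanishes, so the same argument applies at $1$. Hence $g(\hat x\cdot\hat v)$ is smooth and $q+\mathcal Ag=\bar q$.

Integrating against any invariant law gives $\ell=\bar q$. Finally,
$$q-m=\tfrac12\big[4\gamma z^2-(d-2)(\alpha^2+\beta^2z^2)\big].\qquad∎$$

**Proof of Theorem 1.5.** The integral (5) has the sign of $\ell-m$. For $\gamma<(d-2)/2$, the result follows from Theorems 1.3, 2.3 and 3.1.

Now let $d=2$ and $\gamma=0$. Every solution is a planar Brownian motion. Conversely, martingale representation makes a planar Brownian motion into a weak solution. Suppose that there is no strong solution, and take the pair from Lemma 2.4(a).

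The difference satisfies $dD=\beta\,dG(\hat Y-\hat X)$, so it is a time-changed planar Brownian motion. Hence $Z=\log|D|$ is a local martingale on $[1,\infty)$. We have the identity
$$|D|^2=(|X|-|Y|)^2+|X||Y|\,|\hat X-\hat Y|^2.$$
Together with Cauchy–Schwarz, it gives
$$\langle Z\rangle_t=\beta^2\int_1^t\frac{|\hat X-\hat Y|^2}{|D|^2}du\le\beta^2\Big(\int_1^t\frac{du}{|X|^2}\Big)^{1/2}\Big(\int_1^t\frac{du}{|Y|^2}\Big)^{1/2}.$$
Divide the last two integrals by $\lambda_t^2$. By (8), along a subsequence they converge jointly in law to variables $T',T''$, each distributed as $T$.

Self-similarity gives $Z_t/\lambda_t\to1$ in probability. By Lemma 2.5, $\beta^2\sqrt{T'T''}$ stochastically dominates $T$. Since $\mathbb E|\log T|<\infty$, taking expected logarithms gives $\log\beta^2\ge0$. This contradicts $\beta<1$. ∎

## E Results for the Gilbarg–Serrin Matrix

**Proof of Lemma 4.1.** Put $S=\hat Y\hat Y^\top-\hat X\hat X^\top$, so that $dD=(s-1)S\,dW$. If $\rho=\pm1$, then $S=0$. Otherwise $S^2=(1-\rho^2)P$, where $P$ projects onto the plane spanned by $\hat X$ and $\hat Y$. This plane contains $D$. In both cases
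$$\operatorname{tr}S^2=2(1-\rho^2)=2|S\hat D|^2.$$
The Itô drift of $\log|D|$ is proportional to $\operatorname{tr}S^2-2|S\hat D|^2$, so it vanishes. Up to the first zero of $D$, we obtain
$$dZ=(s-1)\frac{SD\cdot dW}{|D|^2}. \tag{12}$$
This has the stated bracket. A continuous local martingale on a stochastic interval cannot tend to $-\infty$, so $D$ has no zero. ∎

**Proof of Proposition 4.2.** Write $R^2=|x|^2+|y|^2$, $D=y-x$ and $|x\wedge y|^2=|x|^2|y|^2-(x\cdot y)^2$. We will choose $K_1,K_2>0$ so that
$$\Phi(x,y)=K_2|D|^\kappa+K_1|x\wedge y|^2R^{\kappa-4}-R^\kappa$$
has nonnegative drift whenever $x\ne y$.

For unit vectors $\theta,\theta'$, define
$$\mathcal L_{\theta,\theta'}=\tfrac12\sum_j\big(\sigma_j(\theta)\cdot\nabla_x+\sigma_j(\theta')\cdot\nabla_y\big)^2,$$
where $\sigma_j$ are the columns of $\sigma$. The drift of a function of $(X,Y)$ is given by $\mathcal L_{\hat X,\hat Y}$. By homogeneity, it suffices to work on the compact set
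$$\mathcal K=\{(x,y,\theta,\theta'):R=1,\ x=|x|\theta,\ y=|y|\theta'\}.$$
The functions
$$h_0=-\mathcal L_{\theta,\theta'}R^\kappa,\qquad h_1=\mathcal L_{\theta,\theta'}\big(|x\wedge y|^2R^{\kappa-4}\big)$$
are continuous on $\mathcal K$.

Let $\mathcal K_0\subset\mathcal K$ be the subset where $\theta'=\pm\theta$. There $\sigma(\theta)=\sigma(\theta')$, and $x,y$ lie on the line $\mathbb R\theta$. The operator then acts only through common translations $(x+\xi,y+\xi)$, as $\frac12\operatorname{tr}(\sigma(\theta)^2\nabla_\xi^2)$. Since $(x+\xi)\wedge(y+\xi)=\xi\wedge D$, we find
$$h_1=(d-1)|D|^2\qquad\text{on }\mathcal K_0.$$
At points with $D=0$,
$$h_0=2^{\kappa/2}\,\frac{s^2}2\,\kappa(2-\delta-\kappa)\,|x|^{\kappa-2}>0.$$
By compactness, we can fix $K_1$ such that $h_0+K_1h_1>0$ on $\mathcal K_0$.

Put $\rho=\theta\cdot\theta'$. On $\mathcal K$ we have $|D|^2\le2$. For $D\ne0$, the computation in Lemma 4.1 therefore gives
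$$\mathcal L_{\theta,\theta'}|D|^\kappa=\frac{\kappa^2}2(s-1)^2|D|^{\kappa-2}(1-\rho^2)\ge\frac{\kappa^2}4(s-1)^2(1-\rho^2).$$
Here $s>1$, because $c>d-2\ge0$. The last expression is continuous, nonnegative, and zero only on $\mathcal K_0$. By compactness again, $\mathcal L_{\theta,\theta'}\Phi\ge0$ for $D\neq0$ once $K_2$ is large.

Let $\Lambda=\{D_1\ne0\}$. By Lemma 4.1, $\mathbf 1_\Lambda\Phi(X_t,Y_t)$ is a local submartingale for $t\ge1$. It is a true submartingale, because $|\Phi|\le CR^\kappa$ and $\sigma$ is bounded. Also $|x\wedge y|\le R|D|$, so $\Phi\le C|D|^\kappa-R^\kappa$. Therefore
$$C\,\mathbb E|D_t|^\kappa\ge\mathbb E\big[\mathbf 1_\Lambda|X_t|^\kappa\big]+\mathbb E\big[\mathbf 1_\Lambda\Phi(X_1,Y_1)\big].$$
The law of $|X_t|/\sqrt t$ does not depend on $t$ and has no atom at zero. Since $\mathbb P(\Lambda)>0$, the first term on the right is at least a positive multiple of $t^{\kappa/2}$. ∎

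**Proof of Theorem 1.4.** *The range $c\le d-2$.* From a nonzero point the origin is never reached, and the locally Lipschitz theory applies. Let $X_0=0$, suppose that there is no strong solution, and take the pair from Lemma 2.4(a). By self-similarity, $Z_t-\lambda_t$ has the law of $Z_1$. Hence
$$Z_t/\lambda_t\to1\quad\text{in probability}. \tag{13}$$

Suppose first that $c<d-2$. Then $\delta>2$, so $\mathbb E|X_t|^{-2}=C/t$. The distance from $X$ to the line $\mathbb RY$ is at most $|D|$, which means $(1-\rho^2)|X|^2\le|D|^2$. Lemma 4.1 now gives $\mathbb E(Z_t-Z_1)^2\le C\log t$. This contradicts (13).

Suppose next that $c=d-2$. If $d=2$, then $\sigma=I$ and there is nothing to prove. Otherwise $s>1$. Since $\delta=2$, the process $U=\log|X|$ is a local martingale on $[1,\infty)$, with $dU=s\,\hat X\cdot dW/|X|$. From (12) and the identity $D\cdot S\hat X=|X|(1-\rho^2)$, we get
$$d\langle U,Z\rangle=s(s-1)\frac{1-\rho^2}{|D|^2}\,dt=\frac s{s-1}\,d\langle Z\rangle.$$
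It follows that the local martingale
$$N=\frac{2s}{s-1}Z-U$$
satisfies $\langle N\rangle=\langle U\rangle$. By (8), $\langle N\rangle_t/\lambda_t^2\to T$ in law. On the other hand, $U_t/\lambda_t\to1$ in probability, so (13) gives
$$N_t/\lambda_t\to k=\frac{s+1}{s-1}>1.$$
Lemma 2.5 yields $\mathbb P(T>y)\ge\mathbb P(k^2T>y)$ for all $y>0$, which is false.

*The range $c>d-2$.* Suppose that there is a strong solution from the origin, and take the pair from Lemma 2.4(b). Then $D_t/\sqrt t$ is bounded in $L^2$ and tends to zero in probability. Hence $\mathbb E|D_t|^\kappa=o(t^{\kappa/2})$, contradicting Proposition 4.2.

Finally, let $X_0\ne0$. Since $\delta<2$, the hitting time $T_*$ of the origin is finite almost surely. Conditionally on $\mathcal F_{T_*}$, the pair
$$(X',W')=(X_{T_*+\cdot},\,W_{T_*+\cdot}-W_{T_*})$$
is a solution from the origin. By joint uniqueness in law, it is independent of $\mathcal F_{T_*}$. If $X$ were strong, then $X'$ would be a function of $W'$ and of the $\mathcal F_{T_*}$-measurable pair $(T_*,W_{\cdot\wedge T_*})$. By independence, it would almost surely be a function of $W'$ alone. That would be a strong solution from the origin, which we have just excluded. ∎
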